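# A Short Proof of Neural Network Approximation for Semilinear Parabolic PDEs with Continuous Interaction Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Dirichlet problem for $u_t=\Delta u+f(u)$ in a smooth bounded domain. The initial function is continuous and vanishes on the boundary, and $f$ is continuous with $f(0)=0$ and $f(s)s\le C_1s^2+C_2$. We give a short proof of the main results of Kapustyan, Korol, Nesterenko and Skrynyk. The $L^2$-error functional can be made arbitrarily small on one-hidden-layer networks with a smooth nonpolynomial activation. Every sequence along which it tends to zero has a subsequence converging in $L^2$ to a mild solution. The convergence is strong and requires neither Lipschitz continuity of $f$ nor a priori bounds on the networks.

**2020 Mathematics Subject Classification.** 35K58, 35A01, 68T07.

**Key words and phrases.** Semilinear heat equation, mild solution, Deep Galerkin Method, weighted energy estimate, Schauder's theorem.

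## 1 Introduction

The Deep Galerkin Method of Sirignano and Spiliopoulos [14] solves a PDE by minimizing, over neural networks, the squared residuals of the equation and of the initial and boundary conditions. Multivalued reaction terms were considered in [9]. Kapustyan, Korol, Nesterenko and Skrynyk [8] studied mild solutions of the heat equation with a continuous reaction term. They construct networks with vanishing error, and they state that all such sequences converge weakly, up to a subsequence, to a mild solution. Their proof of convergence [8, Theorem 3.5] assumes in addition that the reaction term is locally Lipschitz and that the networks are bounded in three norms.

Related estimates of the error by the residuals are known for semilinear parabolic equations, with constants depending on the network [11], and for linear equations, with constants independent of it [15]. Convergence without uniqueness is proved in [5] for inclusions of linear growth, when the initial and boundary conditions hold exactly.

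Here we prove both assertions of [8] in the setting of Section 2, without the additional assumptions. The idea is to construct a compact map whose fixed points are mild solutions, and to show that the error functional bounds the distance from a function to its image. Existence and convergence then follow at once. We do not smooth the reaction term, use classical solvability of nonlinear problems, or pass to weak limits.

The individual devices are classical. Adding a linear term and cutting off at a barrier comes from the method of upper and lower solutions (cf. [13]), and our exponential barrier corresponds to the substitution in [8, Theorem 3.1]. The weight in Lemma 3.4 appears as a test function in [1]. Weights vanishing on the boundary are a standard tool for $L^2$ boundary data [3]. We have not seen these devices combined to give estimate (3.7) below.

## 2 Statement of the problem

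Let $\Omega\subset\mathbb R^d$ be a bounded domain with sufficiently smooth boundary (class $C^{2+\alpha}$ is enough). Put $Q_T=(0,T)\times\Omega$ and $\Sigma_T=(0,T)\times\partial\Omega$. We study the problem

$$u_t=\Delta u+f(u)\ \text{ in }Q_T,\qquad u|_{\Sigma_T}=0,\qquad u(0)=u_0. \tag{2.1}$$

Throughout, $u_0$ belongs to $X=\{v\in C(\overline\Omega):v|_{\partial\Omega}=0\}$, the function $f:\mathbb R\to\mathbb R$ is continuous, $f(0)=0$, and

$$f(s)s\le C_1s^2+C_2,\qquad s\in\mathbb R, \tag{2.2}$$

with $C_1,C_2>0$. Let $S(t)$ be the Dirichlet heat semigroup. A *mild solution* of (2.1) is a function $u\in C([0,T];X)$ such that

$$u(t)=S(t)u_0+\int_0^tS(t-s)f(u(s))\,ds,\qquad t\in[0,T].$$

Fix $\sigma\in C^\infty(\mathbb R)$ which is not a polynomial, write $z=(t,x)$, and set

$$W^N=\Big\{\sum_{i=1}^N\alpha_i\,\sigma(\theta_i\cdot z+c_i):\ \alpha_i,c_i\in\mathbb R,\ \theta_i\in\mathbb R^{1+d}\Big\},\qquad W=\bigcup_{N\ge1}W^N.$$

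Polynomial activations are implicitly excluded in [8] too: they make $W$ finite-dimensional, so the density theorem used there fails for them. The error functional is

$$J(v)=\|v_t-\Delta v-f(v)\|^2_{L^2(Q_T)}+\|v\|^2_{L^2(\Sigma_T)}+\|v(0)-u_0\|^2_{L^2(\Omega)}.$$

We prove the following.

1. Problem (2.1) has a mild solution. Every mild solution is the uniform limit of networks $v^N\in W^N$ with $J(v^N)\to0$ (Theorems 3.1 and 3.3).
2. If $v^N\in W$ and $J(v^N)\to0$, then a subsequence converges strongly in $L^2(Q_T)$ to a mild solution. If $f$ is locally Lipschitz, the whole sequence converges (Theorem 3.5).

These statements contain the two main results listed in [8, Section 2], as well as Theorems 3.1, 3.4 and 3.5 of that paper.

We use two textbook facts about the linear heat equation (see [2, Chapter 3] and [4, §7.1.3], with the elliptic regularity theory of [6]). Let $Y$ be the class of $y\in C([0,T];L^2(\Omega))$ such that $y\in L^2(\delta,T;H^2(\Omega))$ and $y_t\in L^2(\delta,T;L^2(\Omega))$ for all $\delta\in(0,T)$.

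- **(H1)** The operators $S(t)$ are contractions in $L^2(\Omega)$ and in $L^\infty(\Omega)$, and form a $C_0$-semigroup in $X$. For $t>0$, both $S(t)$ and $\Delta S(t)$ map $L^2(\Omega)$ boundedly into $X\cap C^2(\overline\Omega)$.

- **(H2)** For $\lambda\ge0$, $h\in L^2(Q_T)$ and $y_0\in L^2(\Omega)$, the problem
$$y_t-\Delta y+\lambda y=h,\qquad y|_{\Sigma_T}=0,\qquad y(0)=y_0 \tag{2.3}$$
has a unique solution in $Y$, namely
$$y(t)=e^{-\lambda t}S(t)y_0+\int_0^te^{-\lambda(t-s)}S(t-s)h(s)\,ds. \tag{2.4}$$
If $y_0\in H_0^1(\Omega)$, then
$$\|y\|_{L^2(0,T;H^2)}+\|y_t\|_{L^2(Q_T)}\le C\big(\|y_0\|_{H^1}+\|h\|_{L^2(Q_T)}\big).$$

## 3 Main results

We begin with the compact map. Put $K=C_1+C_2+\max_{|s|\le1}|f(s)|$. By (2.2),

$$|f(s)|\le K\ \text{ for }|s|\le1,\qquad f(s)\operatorname{sign}s\le K|s|\ \text{ for }|s|\ge1. \tag{3.1}$$

Define

$$m(t)=\max\{1,\|u_0\|_\infty\}\,e^{Kt},\qquad \lambda=\max_{|s|\le m(T)}|f(s)|,\qquad \mu=\lambda+K.$$

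Let $F(s)=f(s)+\lambda s$, and let $G$ be $F$ cut off at the levels $\pm\mu m(t)$:

$$G(t,s)=\max\big\{-\mu m(t),\ \min\{F(s),\,\mu m(t)\}\big\}.$$

We have $|F(s)|\le\mu$ for $|s|\le1$, and $0\le F(s)\operatorname{sign}s\le\mu|s|$ for $1\le|s|\le m(T)$. Hence

$$G(t,s)=F(s)\quad\text{whenever }|s|\le m(t). \tag{3.2}$$

For $v\in L^2(Q_T)$, let $\Phi(v)$ be the solution of the linear problem (2.3) with this $\lambda$, with $y_0=u_0$, and with $h(t,x)=G(t,v(t,x))$.

**Theorem 3.1.** *The map $\Phi:L^2(Q_T)\to L^2(Q_T)$ is continuous and has relatively compact range. Every $y=\Phi(v)$ belongs to $C([0,T];X)$ and satisfies*

$$\|y(t)\|_\infty\le m(t),\qquad t\in[0,T]. \tag{3.3}$$

*Moreover, $\Phi$ has a fixed point, and each fixed point is a mild solution of (2.1). In particular, if $\|u_0\|_\infty\le r$, there is a mild solution bounded by $\max\{1,r\}e^{KT}$.*

*Proof.* Since $G$ is bounded and continuous, the map $v\mapsto G(\cdot,v)$ is continuous in $L^2(Q_T)$ and has bounded range. By (H2), the integral term $I$ in (2.4) is a bounded linear function of $h\in L^2(Q_T)$ with values in $H^1(Q_T)$. Rellich's theorem gives the first assertion.

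Extend $I$ by zero to $t<0$. The function $e^{-\lambda\varepsilon}S(\varepsilon)I(t-\varepsilon)$ lies in $C([0,T];X)$ by (H1), and differs from $I(t)$ by at most $\varepsilon\|h\|_\infty$. Letting $\varepsilon\to0$ gives $y\in C([0,T];X)$. Also,

$$\|y(t)\|_\infty\le e^{-\lambda t}m(0)+\int_0^te^{-\lambda(t-s)}\mu\,m(0)e^{Ks}\,ds=m(t).$$

By Schauder's theorem, a continuous self-map of a Banach space with relatively compact range has a fixed point. If $u=\Phi(u)$, then (3.2) and (3.3) give $G(t,u)=f(u)+\lambda u$, so $u_t-\Delta u=f(u)$. By (H2), applied with zero in place of $\lambda$, $u$ is a mild solution. $\square$

Next we turn to approximation by networks, in the space $Z=C^1([0,T];C^2(\overline\Omega))$. The following density result is classical [7, 12]. We recall the argument from [10, 12].

**Theorem 3.2.** *The set $W$ is dense in $Z$.*

*Proof.* The closure of $W$ is a linear subspace. It contains all derivatives of $\sigma(\theta\cdot z+c)$ with respect to $\theta$, since they are limits of difference quotients. At $\theta=0$ these derivatives equal $z^\beta\sigma^{(|\beta|)}(c)$. No derivative of $\sigma$ vanishes identically, so the closure contains all polynomials.

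Polynomials are dense in $Z$. Indeed, given $w\in Z$, approximate $w_t$ by Bernstein polynomials in $t$, integrate in $t$, and approximate the coefficients in $C^2(\overline\Omega)$ by polynomials in $x$. $\square$

**Theorem 3.3.** *For every mild solution $u$ of (2.1), there are $v^N\in W^N$ such that $J(v^N)\to0$ and $v^N\to u$ uniformly on $\overline Q_T$.*

*Proof.* Put $u^\varepsilon(t)=S(\varepsilon)u(t)$. By (H2), $u\in Y$ and $u_t=\Delta u+f(u)$. Therefore

$$u^\varepsilon_t=\Delta S(\varepsilon)u+S(\varepsilon)f(u).$$

By (H1), the right-hand side lies in $C([0,T];C^2(\overline\Omega))$, so $u^\varepsilon\in Z$. As $u^\varepsilon$ vanishes on $\Sigma_T$,

$$J(u^\varepsilon)=\|S(\varepsilon)f(u)-f(u^\varepsilon)\|^2_{L^2(Q_T)}+\|S(\varepsilon)u_0-u_0\|^2_{L^2(\Omega)}.$$

As $\varepsilon\to0$, the operators $S(\varepsilon)$ tend to the identity uniformly on compact subsets of $X$. Hence $u^\varepsilon\to u$ and $S(\varepsilon)f(u)\to f(u)$ uniformly on $\overline Q_T$, and $J(u^\varepsilon)\to0$.

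The functional $J$ is continuous on $Z$. By Theorem 3.2, we can choose $v_n\in W$ with $\|v_n-u^{1/n}\|_Z<1/n$ and $J(v_n)<J(u^{1/n})+1/n$. Since $W^N\subset W^{N+1}$, repeating terms of this sequence gives the required $v^N$. $\square$

*Remark.* If also $u_0\in H_0^1(\Omega)$, then $u_t,\Delta u\in L^2(Q_T)$ by (H2), and applying $S(\varepsilon)$ does not increase their norms. So $\{v^N\}$ is bounded in $L^\infty(Q_T)\cap L^2(0,T;H^2)$ and $\{v^N_t\}$ is bounded in $L^2(Q_T)$. These are the bounds (3.19), (3.20) of [8]. We shall not need them.

It remains to prove convergence. The usual energy identity contains the normal derivative of the network on $\Sigma_T$, which $J$ does not control. A weight vanishing on $\partial\Omega$ removes this term.

**Lemma 3.4.** *Let $w\in Y$, $\rho\in L^2(Q_T)$ and $L\ge0$ satisfy $w(w_t-\Delta w)\le Lw^2+\rho w$ a.e. in $Q_T$. Then, with $c$ depending only on $\Omega$,*

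$$\|w\|^2_{L^2(Q_T)}\le c\,e^{(2L+1)T}\Big(\|\rho\|^2_{L^2(Q_T)}+\|w\|^2_{L^2(\Sigma_T)}+\|w(0)\|^2_{L^2(\Omega)}\Big). \tag{3.4}$$

*Proof.* Let $\varphi\in C^2(\overline\Omega)$ solve $-\Delta\varphi=1$, $\varphi|_{\partial\Omega}=0$. Then $\varphi\ge0$. Put $c=\max(\varphi+|\nabla\varphi|)$. Green's formula for $w^2$ and $\varphi$ reads

$$\int_\Omega w^2+2\int_\Omega\varphi\,\big(w\Delta w+|\nabla w|^2\big)=-\int_{\partial\Omega}w^2\,\partial_\nu\varphi. \tag{3.5}$$

It holds for smooth functions, and by density for $w(t)\in H^2(\Omega)$. Let $E(t)=\int_\Omega\varphi w^2$. Using (3.5) and $2\rho w\le\rho^2+w^2$, we get for a.e. $t$

$$
\begin{aligned}
E'+\int_\Omega w^2&\le2\int_\Omega\varphi\,w(w_t-\Delta w)+c\int_{\partial\Omega}w^2\\
&\le(2L+1)E+c\int_\Omega\rho^2+c\int_{\partial\Omega}w^2.
\end{aligned}\tag{3.6}
$$

Multiply (3.6) by $e^{-(2L+1)t}$, integrate over $(\delta,T)$, and let $\delta\to0$. Since $E(T)\ge0$ and $E(0)\le c\|w(0)\|^2_{L^2(\Omega)}$, this gives (3.4). $\square$

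**Theorem 3.5.** *For every $v\in C^{1,2}(\overline Q_T)$,*

$$\|v-\Phi(v)\|^2_{L^2(Q_T)}\le c\,e^{(2K+1)T}J(v). \tag{3.7}$$

*Consequently, every sequence $\{v^N\}\subset W$ with $J(v^N)\to0$ has a subsequence converging strongly in $L^2(Q_T)$ to a mild solution of (2.1). If $f$ is locally Lipschitz, the mild solution is unique and the whole sequence converges to it.*

*Proof.* Put $y=\Phi(v)$, $w=v-y$ and $\rho=v_t-\Delta v-f(v)$. Then $w\in Y$ and

$$w_t-\Delta w=\rho+F(v)-G(t,v)-\lambda w. \tag{3.8}$$

We claim that

$$\big(F(v)-G(t,v)\big)\,w\le\mu w^2. \tag{3.9}$$

Where $|v|\le m(t)$, the left-hand side vanishes by (3.2). Where $v>m(t)$, we have $F(v)\le\mu v$ by (3.1), and $w\ge v-m(t)>0$ by (3.3). At such points

$$F(v)-G(t,v)\le\max\{F(v)-\mu m(t),\,0\}\le\mu\big(v-m(t)\big)\le\mu w.$$

The case $v<-m(t)$ is symmetric, so (3.9) holds.

Since $\mu-\lambda=K$, relations (3.8) and (3.9) give $w(w_t-\Delta w)\le Kw^2+\rho w$. Also $w=v$ on $\Sigma_T$ and $w(0)=v(0)-u_0$. Thus (3.7) is Lemma 3.4 with $L=K$.

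Now let $J(v^N)\to0$. By Theorem 3.1, along a subsequence $\Phi(v^N)$ converges in $L^2(Q_T)$ to some $u$. By (3.7), $v^N\to u$ along the same subsequence. Continuity of $\Phi$ gives $\Phi(u)=u$, so $u$ is a mild solution.

Finally, let $f$ be locally Lipschitz. Any two mild solutions $u_1,u_2$ are bounded, so for some constant $\ell$

$$\|u_1(t)-u_2(t)\|_\infty\le\ell\int_0^t\|u_1(s)-u_2(s)\|_\infty\,ds.$$

By Gronwall's lemma they coincide. Every subsequence of $\{v^N\}$ therefore has a further subsequence converging to the same limit, and the whole sequence converges. $\square$

*Remark.* If (2.1) has two mild solutions, passing to a subsequence cannot be avoided. To see this, interlace the two sequences given by Theorem 3.3.

## References

[1] H. Brezis, T. Cazenave, Y. Martel and A. Ramiandrisoa, Blow up for $u_t-\Delta u=g(u)$ revisited. *Adv. Differential Equations* **1** (1996), no. 1, 73–90.

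[2] T. Cazenave and A. Haraux, *An Introduction to Semilinear Evolution Equations*. Oxford University Press, New York, 1998.

[3] J. Chabrowski, *The Dirichlet Problem with $L^2$-Boundary Data for Elliptic Linear Equations*. Lecture Notes in Mathematics, 1482. Springer-Verlag, Berlin, 1991.

[4] L. C. Evans, *Partial Differential Equations*. Second edition. American Mathematical Society, Providence, RI, 2010.

[5] M. Filipkovska, J. J. Marín, I. Oner, F. Periago and K. Rykaczewski, Distance-residual physics-informed neural networks: a deep learning framework for differential and partial differential inclusions. *Preprint* arXiv:2609.32043, 2026.

[6] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Second edition. Springer-Verlag, Berlin, 1983.

[7] K. Hornik, Approximation capabilities of multilayer feedforward networks. *Neural Networks* **4** (1991), no. 2, 251–257.

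[8] O. V. Kapustyan, I. I. Korol, O. N. Nesterenko and V. O. Skrynyk, Deep neural network approach for parabolic PDEs with nonsmooth interaction functions. *Mem. Differ. Equ. Math. Phys.* **97** (2026), 71–80.

[9] P. O. Kasyanov, O. V. Kapustyan, L. B. Levenchuk and V. R. Novykov, Machine learning method for approximate solutions for reaction-diffusion equations with multivalued interaction functions. *Preprints.org*, 2024; doi: 10.20944/preprints202407.2340.v2.

[10] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* **6** (1993), no. 6, 861–867.

[11] S. Mishra and R. Molinaro, Estimates on the generalization error of physics informed neural networks (PINNs) for approximating PDEs. *Preprint* arXiv:2006.16144.

[12] A. Pinkus, Approximation theory of the MLP model in neural networks. *Acta Numer.* **8** (1999), 143–195.

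[13] D. H. Sattinger, Monotone methods in nonlinear elliptic and parabolic boundary value problems. *Indiana Univ. Math. J.* **21** (1972), 979–1000.

[14] J. Sirignano and K. Spiliopoulos, DGM: a deep learning algorithm for solving partial differential equations. *J. Comput. Phys.* **375** (2018), 1339–1364.

[15] M. Zeinhofer, R. Masri and K.-A. Mardal, A unified framework for the error analysis of physics-informed neural networks. *Preprint* arXiv:2311.00529.
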